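# The Worst-Case Price of Open-Loop Macro-Actions in POMDPs with Noisy Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how many open-loop macro-actions a planner can guarantee, and how long they can be, in a partially observable Markov decision process (POMDP) with a noisy sensor. We fix a finite, informative sensor $W$ with positive entries. We take the worst case over all finite POMDPs that use it, have horizon $H$, and have undiscounted total reward in an interval of length one. We find the minimax regret of executing $m$ macro-actions of length $\ell$, up to a factor polynomial in $\ell$.

Discarding $m$ single observations costs $\Theta(\min\{1,m/\sqrt H\})$. For one long macro-action, the regret jumps from $0$ to $1$ at length $(\log H)/U$, within a window of width $O(\sqrt{\log H})$. Here $U$ is the umlaut information of the sensor. The upper bounds are attained by adding a random schedule to the exact value-of-information backup of Flaspohler, Roy and Fisher. The lower bounds hold for every belief-dependent policy and use POMDPs whose number of states grows at most polynomially in $H$.

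## 1 Introduction

A POMDP policy branches whenever it reads an observation. An open-loop macro-action avoids this branching by discarding observations for several steps. Flaspohler, Roy and Fisher [8] generate such macro-actions by acting in open loop whenever the value of information (VoI) is at most a threshold $\tau$. With exact backups and no discounting, their regret bound reduces to $\tau H$.

That bound does not promise that any macro-action is found. In some POMDPs, every threshold either finds none or loses a constant fraction of the reward (Section 6). For a perfect sensor no better promise is possible, since a task can require the agent to repeat every bit it sees. A noisy sensor is different. It sometimes produces misleading readings, which the optimal policy already has to tolerate. A few missing readings should therefore be affordable in any task.

This paper finds the limit of that argument. Fix a finite sensor $W$ whose entries are positive and whose rows are not all equal. Let $r_W(H,\ell,m)$ be the regret of the best policy that executes $m$ macro-actions of length $\ell$, in the worst finite POMDP that uses $W$ and has total reward of range one. Our main result (Theorem 5.2) gives

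$$
c\,\min\{1,\ \ell^{-C}\,m\,p(H,\ell)\}\ \le\ r_W(H,\ell,m)\ \le\ 16\sqrt{\ell}\;m\,p(H,\ell), \tag{1}
$$

where $c,C>0$ depend only on $W$, and

$$
p(H,\ell)=\inf_{1\le\alpha\le2}\Big(\frac{e^{\ell U_\alpha}}{H}\Big)^{1-1/\alpha},
\qquad
U_\alpha=\min_q\max_x D_\alpha\big(q\,\|\,W(\cdot|x)\big). \tag{2}
$$

Here $D_\alpha$ is the Rényi divergence, and $q$ ranges over distributions on observations.

The quantity $p(H,\ell)$ is the price of one macro-action. The radius $U_\alpha$ measures how well a reading can be imitated without knowing the state. For bounded $\ell$, the price has order $H^{-1/2}$. It rises with $\ell$ and reaches one at $\ell=(\log H)/U_1$. Theorem 5.3 shows that, just beyond this length, a single macro-action can forfeit almost all of the reward.

The upper bound uses a schedule drawn without looking at the model. The lower bound allows the agent to choose its macro-actions from its entire history. In the worst case over this class, belief-dependent timing therefore improves on a random schedule by at most a factor polynomial in $\ell$. The hard POMDPs grow with $H$, and we make no lower-bound claim for one fixed POMDP as $H\to\infty$.

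The following sections describe the scheduled backup, prove both bounds, and give examples.

## 2 Related Work

Hansen, Barto and Zilberstein [11] studied mixed open- and closed-loop control with costly sensing. Flaspohler et al. [8] gave the VoI construction and its regret bound. Laouar, Ho and Sunberg [14] prove a regret bound for a relative VoI threshold. Kong and Indelman [13] give computable bounds that certify a chosen open-loop simplification. These guarantees control the loss from the open-loop steps that a method selects. We ask how many such steps are always available.

The upper bound adapts ideas from detection theory. Square-root laws are known for covert communication [2], for covert control of MDPs [19], and for the influence of one player among many noisy ones [1]. Hiding a burst in a random time slot appears in [3]. Exponents like the one in Eq. 2 arise in sparse mixture detection [4, 7, 12], and logarithmic thresholds arise in change detection [15] and frame synchronization [5].

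By the minimax theorem, $U_1$ is the channel umlaut information of Girardi et al. [9]. Their Theorem 10 identifies umlaut information as the Stein exponent for testing true channel outputs against outputs independent of the inputs. Our lower bound for one long macro-action combines that idea with Page's cumulative-sum test [16].

The main new step is the lower bound for general $(m,\ell)$, for which a detection test is not enough. The agent chooses when to stop sensing and what to do while blind. It can also change its actions in the other rounds to offset a test statistic. We construct one POMDP in which all of these choices are charged, using the logarithmic scoring rule [10] and the method of types [6].

## 3 Planning Preliminaries

We use finite POMDPs $(\mathcal S,\mathcal A,T,R,\mathcal Z,O,b_0,H)$ without discounting. The agent first takes action $a_0$. In round $t=1,\dots,H$, the state moves to $s_t$, an observation $z_t$ is generated, and the agent takes action $a_t$. The return is $\sum_{t=0}^H R(s_t,a_t)$, and rewards are not observed.

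A *sensor* is a stochastic matrix $W(z|x)$ from a finite feature set $\mathcal X$ to $\mathcal Z$. A POMDP *uses* $W$ if $O(z|s,a)=W(z|f(s,a))$ for some map $f$. We write $x_t=f(s_t,a_{t-1})$. Let $\mathcal M_H(W)$ be the class of finite horizon-$H$ POMDPs that use $W$ and whose possible returns lie in an interval of length one.

A policy may depend on its history and on a private random seed. Before round $t$ it decides whether to read $z_t$. As in [8], an unread observation is lost. A *macro-action of length $\ell$* is an interval of $\ell$ unread rounds. An *$(m,\ell)$-policy* executes at least $m$ disjoint such intervals with probability one. For positive integers with $m\ell\le H$, define

$$
r_W(H,\ell,m)=\sup_{\mathcal M_H(W)}\ \inf_{(m,\ell)\text{-policies }\pi}\big[V_H^*(b_0)-V_H^\pi(b_0)\big].
$$

One property of these policies will be used twice.

**Predictability.** The seed and the history before round $t$ determine whether rounds $t,\dots,t+\ell-1$ are all unread. On that event they also determine the actions in those rounds, because the agent receives no new input.

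Logarithms are natural. For $\alpha>1$, let $D_\alpha(q\|q')=\frac1{\alpha-1}\log\sum_z q(z)^\alpha q'(z)^{1-\alpha}$, and let $D_1$ be the Kullback–Leibler divergence. These divergences are nondecreasing in $\alpha$. We write $U=U_1$.

We use the minimax theorem in the following form [17]. For a continuous convex–concave function on a product of compact convex subsets of Euclidean spaces, the minimum and maximum can be exchanged.

## 4 Generating a Guaranteed Number of Macro-Actions

### 4.1 A Random Schedule

Let $n=\lfloor H/(m\ell)\rfloor$. Divide the first $mn\ell$ rounds into $m$ consecutive segments, each made of $n$ blocks of length $\ell$. Choose one block uniformly and independently in each segment. Let $J$ be the union of the chosen blocks.

### 4.2 Scheduled Value-of-Information Backups

Write $R(b,a)$ for the expected reward, $b^{a,*}$ for the predicted belief, and $b^{a,z}$ for the posterior. Start from $\hat V_0(b)=\max_aR(b,a)$. The two backups of [8] are

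$$
V_h^{OLP}(b)=\max_a\big[R(b,a)+\hat V_{h-1}(b^{a,*})\big],\qquad
V_h^{CLP}(b)=\max_a\big[R(b,a)+\mathbb E_z\hat V_{h-1}(b^{a,z})\big].
$$

Their difference $V_h^{CLP}-V_h^{OLP}$ is the VoI of observation $z_{H-h+1}$. For $\tau\ge0$, set

$$
\hat V_h(b)=\begin{cases}V_h^{OLP}(b)&\text{if }H-h+1\in J\ \text{ or }\ V_h^{CLP}(b)-V_h^{OLP}(b)\le\tau,\\ V_h^{CLP}(b)&\text{otherwise.}\end{cases} \tag{3}
$$

Backups are exact throughout, so $\hat V_H$ is the value of the policy that follows these choices. We do not address their computational cost.

**Method Summary** The planner draws $J$, forces open-loop backups on $J$, and applies the VoI test elsewhere. The result is an $(m,\ell)$-policy. Taking $J$ empty recovers the backup of [8].

## 5 Analysis

**Assumption 5.1.** *The sensor satisfies $\omega:=\min_{x,z}W(z|x)>0$, and its rows are not all equal.*

It follows that $0<U\le U_\alpha\le U_2<\infty$ for $\alpha\in[1,2]$. All unspecified constants depend only on $W$.

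**Theorem 5.2.** *Under Assumption 5.1, there are $c,C>0$ such that, whenever $m\ell\le H$ and $0<\eta<1/4$,*

$$
(1-4\eta)\frac{K}{1+K}\ \le\ r_W(H,\ell,m)\ \le\ 16\sqrt\ell\;m\,p(H,\ell),
\qquad K=c\,\eta^3\ell^{-C}\,m\,p(H,\ell). \tag{4}
$$

*The policy of Section 4 with $\tau=0$ meets the upper bound. The lower bound holds in a POMDP with $O(H^2\ell^{C}\eta^{-3})$ states.*

Taking $\eta=1/8$ and decreasing $c$ gives Eq. 1. For a single macro-action we locate the transition more precisely.

**Theorem 5.3.** *Under Assumption 5.1, let $H\to\infty$, let $1\le\ell=\ell(H)\le H$, and put $\Delta=\ell U-\log H$. Then*

$$
r_W(H,\ell,1)\to\begin{cases}0&\text{if }\Delta/\sqrt{\log H}\to-\infty,\\ 1&\text{if }\Delta/\sqrt{\log H}\to+\infty.\end{cases}
$$

*The second limit is attained by POMDPs with $O(\log^2H)$ states.*

Lemma 5.4 gives the upper bounds. The general lower bound rests on two facts about a betting POMDP: its random fluctuations are small under every policy (Lemma 5.5), and every macro-action raises the stakes (Lemma 5.7).

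### 5.1 Regret of the Random Schedule

**Lemma 5.4.** *In every POMDP in $\mathcal M_H(W)$, and for every $\alpha\in[1,2]$, the policy of Section 4 has regret, averaged over $J$, at most*

$$
\tau H+4e\,m\Big(\frac{2\ell\,e^{\ell U_\alpha}}H\Big)^{1-1/\alpha}. \tag{5}
$$

*Proof.* The case $\alpha=1$ is trivial, so let $\alpha>1$. Let $V^J_h$ be the optimal value when exactly the rounds in $J$ are unread. It is computed by open-loop backups on $J$ and closed-loop backups elsewhere. Both backups are monotone and commute with adding constants. Induction therefore gives $\hat V_h\ge V_h^J-\tau h$. It suffices to exhibit one good policy that leaves $J$ unread.

Let $q$ attain $U_\alpha$. Run an optimal deterministic policy, but in the rounds of $J$ feed it independent samples from $q$ in place of observations. Consider the states, the actions and the symbols fed to the policy. Let $\mathbb P$ be their law without substitution, and $\mathbb Q$ their law with substitution, averaged over $J$. Then

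$$
\frac{d\mathbb Q}{d\mathbb P}=\prod_{i=1}^mL_i,\qquad L_i=\frac1n\sum_{j=1}^nL_{ij},\qquad L_{ij}=\prod_{t\in\text{block }(i,j)}\frac{q(z_t)}{W(z_t|x_t)}.
$$

The return has range at most one, so the loss is at most the total variation distance $\frac12\mathbb E_{\mathbb P}|\prod_iL_i-1|$.

We use the following inequality, which yields the moment bound of von Bahr and Esseen [18]:

$$
|y+d|^\alpha\le|y|^\alpha+\alpha\,\mathrm{sgn}(y)|y|^{\alpha-1}d+2|d|^\alpha. \tag{6}
$$

It holds because the derivative of $|y|^\alpha$ changes by at most $2\alpha|s|^{\alpha-1}$ over a displacement $s$. For martingale differences $d_j$, it gives $\mathbb E|\sum_jd_j|^\alpha\le2\sum_j\mathbb E|d_j|^\alpha$.

Under $\mathbb P$, given everything before its block, $L_{ij}$ has mean one and $\alpha$-th moment at most $e^{(\alpha-1)\ell U_\alpha}$. Also $|y-1|^\alpha\le y^\alpha+1$ for $y\ge0$. Given everything before segment $i$, Eq. 6 therefore yields

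$$
\mathbb E|L_i-1|^\alpha\le v:=4\big(e^{\ell U_\alpha}/n\big)^{\alpha-1},\qquad \mathbb E L_i^\alpha\le1+2v.
$$

Apply Eq. 6 again, now to the differences $L_1\cdots L_{i-1}(L_i-1)$:

$$
\mathbb E\Big|\prod_iL_i-1\Big|^\alpha\le2mv\,e^{2mv}.
$$

If $mv\le1/2$, Jensen's inequality bounds the total variation distance by $e(mv)^{1/\alpha}$. If $mv>1/2$, this quantity exceeds one and is still a bound. Substituting $n\ge H/(2m\ell)$ gives Eq. 5. $\square$

### 5.2 A Betting POMDP

**Merging equivalent observations.** Group the observations whose columns in $W$ are proportional. Then $W(z|x)=W'([z]|x)\psi(z)$, where $\psi$ is a probability distribution on each group $[z]$. An agent with sensor $W'$ can simulate $W$ using its seed, and an agent with $W$ can compute $[z]$. The two sensors thus give the same regrets.

Extending $q'$ by $q(z)=q'([z])\psi(z)$ shows that $U_\alpha(W)\le U_\alpha(W')$. Hence it suffices to prove the lower bound for $W'$. For that bound, we assume from now on that no two columns are proportional. At least two columns remain, by Assumption 5.1.

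**The score.** The agent's action is a *report* $a\in\mathcal Z$. Under a uniform feature, let $\nu$ be the law of the observation, and let $b_z$ be the posterior of the feature given $z$. The distributions $b_z$ are positive and distinct. Define

$$
\sigma(x,a)=\frac1B\Big(-\log b_a(x)-\sum_z\nu(z)\,\mathrm{Ent}(b_z)\Big),
$$

where $\mathrm{Ent}$ is entropy and $B>0$ is chosen so that $|\sigma|\le1$. A reporting rule $\kappa:\mathcal Z\to\mathcal Z$ has mean score

$$
\bar\sigma(\kappa):=\frac1{|\mathcal X|}\sum_{x,z}W(z|x)\sigma(x,\kappa(z))=\frac1B\sum_z\nu(z)D_1(b_z\|b_{\kappa(z)}). \tag{7}
$$

This is zero for the identity rule. For every other rule it is at least a constant $c_0\in(0,1]$.

**The table.** The hidden state contains a table $N$ of counts $N(x,a)$ of recent feature–report pairs. Write $N(x)=\sum_aN(x,a)$ and $|N|=\sum_xN(x)$. Define

$$
\Lambda(N)=\prod_x\left[\frac{(|\mathcal Z|-1)!\,\prod_aN(x,a)!}{(N(x)+|\mathcal Z|-1)!}\prod_aW(a|x)^{-N(x,a)}\right].
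$$

This is the likelihood ratio of Laplace's rule of succession against the sensor. It equals one for the empty table. Adding the pair $(x,a)$ multiplies it by

$$
\frac{N(x,a)+1}{(N(x)+|\mathcal Z|)\,W(a|x)}. \tag{8}
$$

This factor is at most $1/\omega$, and it has mean one when $a\sim W(\cdot|x)$.

**The dynamics.** Put $\theta=c_0\omega\eta^3/(6\ell^2)$, so that $\ell\theta\le\eta/2$. The table starts empty, and a hidden *wealth* starts at $Y_0=1-2\eta$. Action $a_0$ has no effect. Round $t$ proceeds as follows.

1. If the table holds $\ell$ pairs, clear it. Otherwise clear it with probability $1/\ell$. Call the result $N_t$.
2. Set $u_t=\min\{1,\Lambda(N_t)/H\}$ and define the *stake* $w_t=\lceil H\sqrt{u_t}\rceil/H\le1$.
3. Draw $x_t$ from $\rho_t(x)=(N_t(x)+1)/(|N_t|+|\mathcal X|)$, and draw $z_t\sim W(\cdot|x_t)$.
4. After the agent reports $a_t$, add $(x_t,a_t)$ to the table and set
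$$\xi_t=\frac{\sigma(x_t,a_t)}{\ell\,|\mathcal X|\,\rho_t(x_t)}.$$
Since $\rho_t\ge1/(\ell|\mathcal X|)$, we have $|\xi_t|\le1$.
5. The round is *active* if $Y_{t-1}\in[\eta/2,1-\eta/2]$. In an active round, wealth falls by $\theta w_t$ with probability $(1+\xi_t)/2$ and otherwise rises by $\theta w_t$. In an inactive round it is unchanged.

Wealth stays in $[0,1]$, on a grid of spacing $\theta/H$. The state is $s_t=(t,N_t,x_t,Y_{t-1})$, so there are $O(H^2\ell^{|\mathcal X||\mathcal Z|+2}\eta^{-3})$ states. The only reward is $\mathbb E[Y_H\mid s_H,a_H]$, paid at time $H$. This POMDP belongs to $\mathcal M_H(W)$, and the value of a policy is $\mathbb EY_H$.

Fix any policy. Let $\mathcal F_t$ be generated by its seed and by everything through step 2 of round $t$. Then $a_t=\kappa_t(z_t)$ for an $\mathcal F_t$-measurable rule $\kappa_t$, which is constant in an unread round. Let $d_t$ indicate that $\kappa_t$ is not the identity. Let $\chi_t$ indicate that round $t$ is active, and note that $\chi_{t+1}\le\chi_t$. By Eq. 7,

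$$
\mathbb E[Y_t-Y_{t-1}\mid\mathcal F_t]=-\chi_t\,\theta w_t\,\bar\sigma(\kappa_t)/\ell.
$$

Wealth is therefore a supermartingale under every policy, and a martingale when the agent always reports $z_t$. The optimal value is $1-2\eta$, and the regret $r$ of the fixed policy satisfies

$$
1\ \ge\ r\ \ge\ \frac{c_0\theta}{\ell}\sum_{t=1}^H\mathbb E[\chi_td_tw_t]. \tag{9}
$$

An agent might try to end the betting early and then stop sensing for free. The next lemma shows that this incurs regret too.

**Lemma 5.5.** *Let $\zeta$ be the first $t\le H$ with $Y_t\notin(\eta,1-\eta)$, or $\infty$ if there is none. A policy with regret $r$ satisfies $\Pr(\zeta>H)\ge1-4\eta-r$.*

*Proof.* Let $u_t'$ be the value of $\min\{1,\Lambda/H\}$ just after step 4. If $d_t=0$, Eq. 8 and concavity give $\mathbb E[u_t'\mid\mathcal F_t]\le u_t$. In every case, $u_t'\le u_t/\omega\le w_t/\omega$. The table is then cleared with probability at least $1/\ell$, so

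$$
\mathbb E[u_{t+1}\mid\mathcal F_t]\le\frac1H+\Big(1-\frac1\ell\Big)u_t+\frac{d_tw_t}{\omega}.
$$

Put $\Phi=\sum_{t=1}^H\mathbb E[\chi_tu_t]$. Multiply the last inequality by $\chi_t\ge\chi_{t+1}$ and sum, using $u_1=1/H$ and Eq. 9:

$$
\Phi\le1+\Big(1-\frac1\ell\Big)\Phi+\frac{\ell}{c_0\omega\theta},
\qquad\text{so}\qquad
\Phi\le\ell+\frac{\ell^2}{c_0\omega\theta}.
$$

Let $\tilde Y_t$ be the sum of the first $t$ wealth increments, each centered at its conditional mean. This is a martingale, and $\tilde Y_t\ge Y_t-Y_0$. Since $w_t^2\le2u_t+2/H^2$,

$$
\mathbb E\tilde Y_H^2\le\theta^2(2\Phi+2)\le\frac{6\theta\ell^2}{c_0\omega}=\eta^3.
$$

Reaching wealth $1-\eta$ requires $\tilde Y_t\ge\eta$. By Kolmogorov's maximal inequality for martingales, this has probability at most $\eta$. At a lower exit, wealth is at most $\eta$. Optional stopping now gives

$$
1-2\eta-r=\mathbb EY_H\le\mathbb EY_{\min(\zeta,H)}\le\eta+\eta+\Pr(\zeta>H).\qquad\square
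$$

### 5.3 Macro-Actions Raise the Stakes

We first put $U_\alpha$ in dual form; compare the closed formulas in [9]. For a distribution $P$ on $\mathcal X$, define

$$
M_P(z)=\Big(\sum_xP(x)W(z|x)^{1-\alpha}\Big)^{1/(1-\alpha)}\quad(\alpha>1),\qquad
M_P(z)=\prod_xW(z|x)^{P(x)}\quad(\alpha=1).
$$

**Lemma 5.6.** *For each $\alpha\in[1,2]$, some $P$ satisfies $-\log\sum_zM_P(z)\ge U_\alpha$.*

*Proof.* For $\alpha>1$, the function $\sum_zq(z)^\alpha M_P(z)^{1-\alpha}$ is convex in $q$ and linear in $P$. Its min–max value is $e^{(\alpha-1)U_\alpha}$. By the minimax theorem, some $P$ makes it at least this large for every $q$. Taking $q\propto M_P$ gives $(\sum_zM_P(z))^{1-\alpha}\ge e^{(\alpha-1)U_\alpha}$. For $\alpha=1$, apply the same argument to $\sum_zq(z)\log(q(z)/M_P(z))$. $\square$

**Lemma 5.7.** *There is a constant $C_1$ with the following property. Fix any $k\ge0$ reports. Starting from an empty table, draw $k$ features as in step 3 and enter the resulting pairs without clearing. The final table $N$ satisfies*

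$$
\mathbb E\min\big\{1,\sqrt{\Lambda(N)/H}\big\}\ \ge\ (k+2)^{-C_1}\,p(H,k).
$$

*Proof.* For $k=0$, the left side is $H^{-1/2}=p(H,0)$. Let $k\ge1$, and let $q$ be the empirical distribution of the reports. Let $\mathcal P$ be the polytope of distributions $\mu$ on $\mathcal X\times\mathcal Z$ whose second marginal is $q$. Write $I(\mu)$ for mutual information, and put

$$
G(\mu)=\sum_{x,z}\mu(x,z)\log\frac{q(z)}{W(z|x)},\qquad
F(\mu,\lambda)=k\big[\lambda G(\mu)-(1-\lambda)I(\mu)\big]-\lambda\log H.
$$

*Step 1: the contribution of one table.* We use the standard type bounds [6]. A multinomial coefficient with $j$ trials and $i$ categories lies between $(j+1)^{-i}e^{j\,\mathrm{Ent}}$ and $e^{j\,\mathrm{Ent}}$, where $\mathrm{Ent}$ is the entropy of the empirical distribution. Also $\binom{j+i-1}{i-1}\le(j+1)^i$.

Let $\mu\in\mathcal P$ have $k\mu$ integral, and put $A=|\mathcal X||\mathcal Z|$. At least $(k+1)^{-A}e^{k\,\mathrm{Ent}_\mu(X|Z)}$ feature sequences produce $N=k\mu$. Each has probability

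$$
\frac{(|\mathcal X|-1)!\,\prod_xN(x)!}{(k+|\mathcal X|-1)!}\ \ge\ (k+1)^{-|\mathcal X|}e^{-k\,\mathrm{Ent}_\mu(X)}.
$$

Thus $\Pr(N=k\mu)\ge(k+1)^{-2A}e^{-kI(\mu)}$. Applying the same bounds to each row in the definition of $\Lambda$ gives

$$
\Lambda(k\mu)\ge(k+1)^{-A}e^{k(I(\mu)+G(\mu))}.
$$

Since $\min\{1,\sqrt y\}=\min_{0\le\lambda\le1/2}y^\lambda$, the expectation in the lemma is at least

$$
(k+1)^{-3A}\exp\Big(\min_{0\le\lambda\le1/2}F(\mu,\lambda)\Big). \tag{10}
$$

*Step 2: optimizing the table.* For any $\mu\in\mathcal P$, round each entry of $k\mu$ up or down while preserving the integer column sums $kq(z)$. Each entry of $\mu$ moves by at most $1/k$. Hence $G$ changes by $O(1/k)$ and $I$ changes by $O(\log(k+2)/k)$. So Eq. 10 holds for every $\mu\in\mathcal P$ once its prefactor is replaced by $(k+2)^{-C_1}$.

On $\mathcal P$, the function $I(\mu)=D_1(\mu\|\mu_X\otimes q)$ is convex. Therefore $F$ is concave in $\mu$ and affine in $\lambda$, and

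$$
\max_\mu\min_\lambda F(\mu,\lambda)=\min_\lambda\max_\mu F(\mu,\lambda).
$$

*Step 3: bounding the maximum.* Put $\alpha=1/(1-\lambda)\in[1,2]$, so that $\lambda=1-1/\alpha$. By Eq. 2, it remains to show that

$$
\max_{\mu\in\mathcal P}\big[\lambda G(\mu)-(1-\lambda)I(\mu)\big]\ge\lambda U_\alpha. \tag{11}
$$

For $\lambda=0$, take a product distribution. For $\lambda>0$, take $P$ from Lemma 5.6 and set

$$
\mu(x,z)=q(z)P(x)\big(W(z|x)/M_P(z)\big)^{1-\alpha}.
$$

The definition of $M_P$ shows that $\mu\in\mathcal P$. Moreover,

$$
I(\mu)\le D_1(\mu\|P\otimes q)=(\alpha-1)\,\mathbb E_\mu\log\frac{M_P(z)}{W(z|x)}.
$$

Using $(1-\lambda)(\alpha-1)=\lambda$, and then Jensen's inequality,

$$
\lambda G(\mu)-(1-\lambda)I(\mu)\ge\lambda\sum_zq(z)\log\frac{q(z)}{M_P(z)}\ge-\lambda\log\sum_zM_P(z)\ge\lambda U_\alpha.\qquad\square
$$

**Analysis Summary** Every unread active round costs an amount proportional to its stake (Eq. 9). A policy with small regret is likely to keep the betting active (Lemma 5.5). At the end of a macro-action, the expected stake is at least the price $p$, up to a polynomial in $\ell$ (Lemma 5.7). We now combine these facts.

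*Proof. (Theorem 5.2)* The upper bound follows from Lemma 5.4 with $\tau=0$, because $4e(2\ell)^{1-1/\alpha}\le16\sqrt\ell$.

For the lower bound, fix an $(m,\ell)$-policy with regret $r$ in the betting POMDP. Select $m$ disjoint macro-actions greedily from left to right. Let $E_t$ be the event that a selected macro-action starts in round $t$ and $\zeta\ge t$. By predictability, $E_t$ is determined before step 1 of round $t$. On $E_t$, so are the reports made during the macro-action. Also,

$$
\sum_t\Pr(E_t)\ge m\Pr(\zeta>H).
$$

On $E_t$ we have $Y_{t-1}\in(\eta,1-\eta)$. Since $\ell\theta\le\eta/2$, round $t+\ell-1$ is active. It is also unread, so $\chi_{t+\ell-1}d_{t+\ell-1}=1$.

Condition on the seed and on a history in $E_t$. With probability at least $\ell^{-1}(1-1/\ell)^{\ell-1}\ge1/(e\ell)$, the table is cleared in round $t$ and in none of the next $\ell-1$ rounds. Given this event, $N_{t+\ell-1}$ has the law in Lemma 5.7 with $k=\ell-1$. Eq. 9 therefore gives

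$$
r\ \ge\ \frac{c_0\theta}{\ell}\cdot\frac1{e\ell}\cdot(\ell+1)^{-C_1}\,p(H,\ell-1)\cdot m\Pr(\zeta>H).
$$

Substitute $\theta$ and use $p(H,\ell-1)\ge e^{-U_2/2}p(H,\ell)$. For suitable $c$ and $C$, this gives $r\ge K\Pr(\zeta>H)$. Lemma 5.5 then yields $r\ge K(1-4\eta-r)$, which rearranges to Eq. 4. $\square$

### 5.4 The Longest Affordable Macro-Action

*Proof. (Theorem 5.3)* Let $q$ attain $U$. On the support of $q$, the function $\log(q(z)/W(z|x))$ is bounded. Hoeffding's lemma therefore gives a constant $C_2$ such that

$$
U_\alpha\le U+C_2(\alpha-1). \tag{12}
$$

Suppose that $\Delta/\sqrt{\log H}\to-\infty$, so that $\ell=O(\log H)$. Apply Lemma 5.4 with $m=1$, $\tau=0$ and $\alpha=1+(\log H)^{-1/2}$. The regret is at most

$$
4e\,\exp\left(\frac{\Delta+O(\sqrt{\log H})}{1+\sqrt{\log H}}\right)\longrightarrow0.
$$

Now suppose that $\Delta/\sqrt{\log H}\to+\infty$. A macro-action contains macro-actions of every shorter length, so we may assume $\ell\le\lceil2(\log H)/U\rceil$. Take $P$ from Lemma 5.6 with $\alpha=1$. Set $q\propto M_P$ and $g(x,a)=\log(q(a)/W(a|x))$. Then

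$$
\sum_xP(x)g(x,a)\ge U\quad\text{for every }a,\qquad
\sum_zW(z|x)e^{g(x,z)}=1\quad\text{for every }x. \tag{13}
$$

Let $\hat g$ be $g$ rounded down to a multiple of $1/\ell$. Consider the POMDP in which features are drawn independently from $P$ and the agent reports $a_t\in\mathcal Z$. A hidden counter follows

$$
Q_0=0,\qquad Q_t=\max\{0,\ Q_{t-1}+\hat g(x_t,a_t)\}.
$$

The first time the counter is at least $\Gamma=\log H+\Delta/2$, an alarm gives reward $-1$ and the counter is switched off. All other rewards are zero. This POMDP belongs to $\mathcal M_H(W)$ and has $O(\ell\Gamma)=O(\log^2H)$ states.

Suppose the agent always reports $z_t$. For each starting round $j$, Eq. 13 makes $\exp\sum_{i=j}^tg(x_i,z_i)$ a nonnegative martingale with mean one. By Ville's inequality, it reaches $e^\Gamma$ with probability at most $e^{-\Gamma}$. A union bound over $j$ shows that the alarm has probability at most $He^{-\Gamma}=e^{-\Delta/2}$.

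Now take any $(1,\ell)$-policy, and condition on its seed and the history before its first macro-action. By predictability, the next $\ell$ reports are fixed, while the features are independent with law $P$. The sum of $g$ over these rounds has mean at least $\ell U=\Gamma+\Delta/2$ and variance at most $\ell\|g\|_\infty^2$. If that sum is at least $\Gamma+1$, the alarm has fired by the end of the macro-action. For $\Delta>2$, Chebyshev's inequality gives regret at least

$$
1-e^{-\Delta/2}-\frac{\ell\|g\|_\infty^2}{(\Delta/2-1)^2}\longrightarrow1.\qquad\square
$$

## 6 Examples

**Number versus length.** Under Assumption 5.1, let $\ell/\log H\to\beta<\infty$ and define

$$
\varphi(\beta)=\sup_{1\le\alpha\le2}(1-1/\alpha)(1-\beta U_\alpha).
$$

Then $p(H,\ell)=H^{-\varphi(\beta)+o(1)}$. Fix $\varepsilon>0$ and assume $m\ell\le H$. By Theorem 5.2, the minimax regret tends to $0$ if $m\le H^{\varphi(\beta)-\varepsilon}$ and to $1$ if $m\ge H^{\varphi(\beta)+\varepsilon}$. We have $\varphi(0)=1/2$, and Eq. 12 shows that $\varphi(\beta)>0$ exactly when $\beta<1/U$.

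**A binary sensor.** Suppose the sensor flips a bit with probability $\delta\in(0,1/2)$. By symmetry and convexity the uniform $q$ is optimal, so

$$
U=-\log\big(2\sqrt{\delta(1-\delta)}\big).
$$

The critical length is about $1.96\log H$ for $\delta=0.1$ and about $49\log H$ for $\delta=0.4$.

Some noise is necessary. If $\delta=0$ and the task is to report $H$ independent fair bits without error, one unread round costs $1/2$.

**A threshold alone does not attain the bound.** Let $W$ satisfy Assumption 5.1. Let the states be independent uniform elements of $\mathcal X$, with $\mathcal A=\mathcal X$ and $R(x,a)=\mathbf 1\{a=x\}/(H+1)$. A reading raises the probability of a correct guess by

$$
g_W=\frac1{|\mathcal X|}\Big(\sum_z\max_xW(z|x)-1\Big)>0.
$$

The next state is independent of the current belief and action. By induction, $\hat V_h(b)$ equals $\max_xb(x)/(H+1)$ plus a constant. The VoI is therefore $g_W/(H+1)$ at every belief and every horizon $h\ge1$.

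With $J$ empty and $\tau$ below this value, Eq. 3 finds no macro-action. With any other $\tau$, it never reads and has regret $g_WH/(H+1)$. At the critical threshold this regret equals $\tau H$, so that term in the bound of [8] is tight. By contrast, the scheduled backup with $\tau=0$ loses only $g_Wm\ell/(H+1)$ here.

**Other reward scales.** With $\tau=0$, the proof of Lemma 5.4 uses only the range of the return. It applies to discounted or dense rewards after multiplication by that range.

For a dense-reward lower bound, append $H$ rounds to the betting POMDP and pay $Y_H$ in each, in place of the terminal reward. This multiplies the regret by $H$, provided macro-actions are counted in the first $H$ rounds. Some such proviso is needed, since bounded per-step rewards always make the last few observations cheap.

## 7 Conclusion

For a fixed finite sensor with positive entries that is informative, and returns of range one, Eq. 2 gives the worst-case price of an open-loop macro-action up to a polynomial in its length. Order $\sqrt H$ is the critical number of discarded observations, and $(\log H)/U$ is the critical length of a single macro-action. A random schedule brings exact VoI backups to these limits, and no belief-dependent method can pass them uniformly over this class.

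Two questions remain open. One is the exact power of $\ell$ in Eq. 1. The other is how much longer macro-actions can be when the number of states is fixed or the dynamics are strictly contractive.

## Broader Impact

These results concern expected reward under a known sensor model. They do not bound the harm from a missed observation on a particular run. The lower bounds are worst-case statements, and structured tasks may allow far more open-loop execution.

## References

[1] N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *J. Economic Theory*, 2000.

[2] B. Bash, D. Goeckel and D. Towsley. Limits of reliable communication with low probability of detection on AWGN channels. *IEEE J. Selected Areas in Communications*, 2013.

[3] B. Bash, D. Goeckel and D. Towsley. Covert communication gains from adversary's ignorance of transmission time. arXiv:1403.1013.

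[4] T. Cai and Y. Wu. Optimal detection for sparse mixtures. arXiv:1211.2265.

[5] V. Chandar, A. Tchamkerten and G. Wornell. Optimal sequential frame synchronization. *IEEE Trans. Information Theory*, 2008.

[6] I. Csiszár. The method of types. *IEEE Trans. Information Theory*, 1998.

[7] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.

[8] G. Flaspohler, N. Roy and J. W. Fisher III. Belief-dependent macro-action discovery in POMDPs using the value of information. *NeurIPS*, 2020.

[9] F. Girardi, A. Oufkir, B. Regula, M. Tomamichel, M. Berta and L. Lami. Umlaut information. arXiv:2503.18910.

[10] I. J. Good. Rational decisions. *J. Royal Statistical Society B*, 1952.

[11] E. Hansen, A. Barto and S. Zilberstein. Reinforcement learning for mixed open-loop and closed-loop control. *NIPS*, 1996.

[12] Y. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 1997.

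[13] D. Kong and V. Indelman. Open-loop POMDP simplification and safe skipping of replanning with formal performance guarantees. arXiv:2604.01352.

[14] Z. Laouar, Q. H. Ho and Z. Sunberg. Leveraging the value of information in POMDP planning. *ICAPS*, 2026. arXiv:2604.01434.

[15] G. Lorden. Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics*, 1971.

[16] E. S. Page. Continuous inspection schemes. *Biometrika*, 1954.

[17] M. Sion. On general minimax theorems. *Pacific J. Mathematics*, 1958.

[18] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 1965.

[19] A square-root law for covert control of Markov decision processes. arXiv:2612.48345.
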